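\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GAL}{\textsc{GAL}}
\newcommand{\Groups}{\textsc{Groups}}
\newcommand{\Echo}{\textsc{Echo}}
\newcommand{\yes}{\texttt{yes}}
\newcommand{\no}{\texttt{no}}

\title{Working against Ordered Adversaries on a Shared Channel:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Do-All problem, $p$ synchronous stations must perform $t$ tasks although up to $f<p$ of them may crash. Here the stations know $p$ and $t$ and share a channel with acknowledgments but no collision detection. The crashes must respect a partial order that is fixed before the execution and has no anti-chain of more than $k$ elements. Klonowski, Kowalski and Mirek gave the bound $\cO(t+p\sqrt t+p\min\{p/(p-f),k,t\}\log p)$ on the expected work needed in this setting.

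We give a short, self-contained proof of this bound, using a reduced version of their algorithm. The proof counts the election rounds that each station lives through, and its only probabilistic tool is the mean of a geometric variable. It leaves the factor $\log p$ on the term $k$ alone.

A change of transmission probabilities removes that factor as well, and the resulting bound is optimal for $1\le k\le f$. We also give short proofs of their lower bound for ordered adversaries, taking the known $\Omega(t+p\sqrt t)$ bound as given, and of their $\cO(t+p\sqrt t\log^2p)$ bound against an adversary whose decisions are delayed by one round.

\medskip\noindent
\textbf{Keywords:} Do-All, Shared channel, Crash failures, Ordered adversaries, Randomized algorithms, Work complexity.
\end{abstract}

\section{Introduction}

The \textit{Do-All} problem of Dwork, Halpern and Waarts~\cite{DHW} asks $p$ crash-prone stations to perform $t$ tasks. An algorithm has to be \emph{reliable}: no task may be left undone if some station survives. Its cost is its \emph{work}, the number of rounds for which the stations run, summed over all stations~\cite{KS}. We study the problem on a shared channel without collision detection, where a message is heard only if nobody else transmits in the same round.

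An adaptive adversary can keep such a channel silent by crashing every station that is about to transmit alone. An \emph{ordered} adversary pays more for doing so. It commits to a partial order in advance, and to crash a station it must also crash all predecessors of that station. Since crashed stations do no work, a narrow order should make the problem cheap. Our aim is to prove this directly.

\subsection{Previous work}

Chlebus, Kowalski and Lingas~\cite{CKL} brought Do-All to the shared channel. They proved that work $\Omega(t+p\sqrt t)$ is unavoidable, and that their algorithm \textsc{Groups-Together} attains it when collisions can be detected. Without collision detection they obtained the lower bound $\Omega(t+p\sqrt t+p\min\{p/(p-f),t\})$ for the Weakly-Adaptive adversary, which commits only to a set of $f$ crash-prone stations.

Ordered adversaries are due to Klonowski, Kowalski and Mirek~\cite{KKM}. Their main theorem concerns orders whose anti-chains have at most $k$ elements. It states that a reliable algorithm, \textsc{GrubTEch}, has expected work
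\begin{equation}\label{eq:kkm}
\cO\Bigl(t+p\sqrt t+p\min\Bigl\{\frac{p}{p-f},\,k,\,t\Bigr\}\log p\Bigr).
\end{equation}
The algorithm runs \textsc{Groups-Together} and lets a randomly elected leader stand in for collision detection. The proof imports the analysis of \textsc{Groups-Together} and derives a tail bound on the time needed to find a lasting leader. It then argues that crashing a random leader halves a chain in expectation, iterates this over the chains, and passes to general orders by Dilworth's theorem. The same paper contains a separate algorithm for linear orders, a lower bound, and an algorithm for the adversary delayed by one round.

\subsection{Related work}

The halving argument reappears in the work of Kowalski and Mirek~\cite{KM} on consensus against ordered adversaries. Jobs of unequal lengths on a shared channel are studied in~\cite{KKMW}, and the book~\cite{GS} covers Do-All in other models. Simulating collision detection with the help of one distinguished station goes back to the Echo procedure of Kowalski and Pelc~\cite{KP}. Trying transmission probabilities of geometrically varying size is the idea of the Decay protocol of Bar-Yehuda, Goldreich and Itai~\cite{BGI}.

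\subsection{Our results}

We prove~\eqref{eq:kkm} for all values of the parameters, with the minimum and its logarithm replaced by the smaller or equal quantity $\min\{p/(p-f),k\log p,t\}$ (Theorem~\ref{thm:main}). The algorithm that we analyze, \GAL, is a reduced version of \textsc{GrubTEch} with a deadline added. It sends one-bit messages and needs to know neither $f$ nor $k$. Its design is inherited: working in groups comes from~\cite{CKL}, and combining groups with an echo and a random election comes from~\cite{KKM}.

The simplification lies in the accounting. We never estimate how long the elections last or how the order shrinks. Instead we fix a station $v$ and consider the set $S(v)$ of stations that cannot crash earlier than $v$. Once a member of $S(v)$ is elected, $v$ never sees another election. Hence $v$ pays for $\cO(p/|S(v)|)$ election rounds in expectation. Crash-prone stations with equal $|S(v)|$ are incomparable, so the total is bounded by a harmonic sum. Summing reciprocals in this way is modeled on the probabilistic proof of the Caro--Wei bound for independent sets, see~\cite{AS}. The proof, including its deterministic part, relies on no earlier result.

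Table~\ref{tab} also lists three supplements, none of which is needed for~\eqref{eq:kkm}.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
adversary & in~\cite{KKM} & here & ref.\\\hline\hline
$k$-Thick-Ordered & $\cO(p\min\{\rho,k,t\}\log p)$ & $\cO(p\min\{\rho,k\log p,t\})$ & Thm~\ref{thm:main}\\
Weakly-Adaptive & $\cO(p\min\{\rho,t\}\log p)$ & $\cO(p\min\{\rho,t\})$ & Thm~\ref{thm:main}\\
Linearly-Ordered & $\cO(p\sqrt t\log p)$ or $\cO(p\log p)$ & $\cO(p\log p)$ & Thm~\ref{thm:main}\\\hline
$k$-Thick-Ordered & as above & $\cO(p\min\{\rho,k,t\})$ & Thm~\ref{thm:tight}\\
$k$ chains, $k\le f$ & $\Omega(p\min\{\rho,k,t\})$ & the same & Thm~\ref{thm:lower}\\
delayed by one round & $\cO(p\sqrt t\log^2p)$ & the same & Thm~\ref{thm:delay}
\end{tabular}
\caption{Expected work, with the term $t+p\sqrt t$ omitted from every entry and $\rho=p/(p-f)$.}
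\label{tab}
\end{table}

\subsection{Document structure}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:tools} and~\ref{sec:gal} contain the whole proof of the main theorem. Section~\ref{sec:tight} determines the optimal work against ordered adversaries, Section~\ref{sec:delay} treats the delayed adversary, and Section~\ref{sec:concl} concludes.

\section{The model and the Do-All problem}\label{sec:model}

The model is that of~\cite{KKM}. We assume $p\ge2$, $t\ge 1$, $k\ge1$ and $0\le f<p$, and write $\log$ for $\log_2$.

\subsection{Stations and communication}

The stations have identifiers $1,\dots,p$, know $p$ and the tasks, start together, and have private coins. A station is \emph{operational} until it crashes. In each round it may perform one task and may transmit. If exactly one station transmits, the transmission \emph{succeeds}: the message is heard by all, and the sender receives an acknowledgment. Otherwise everybody hears silence.

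\subsection{Adversaries}

In each round the stations first toss their coins. The adversary, which sees everything that has happened including these coins, then crashes some stations, and the others act. Crashes are permanent and there are at most $f$ of them. A station that has halted can still be crashed.

An \emph{ordered} adversary chooses, before any coin is tossed, a set $F$ of at most $f$ \emph{crash-prone} stations and a partial order $\preceq$ on $F$. The algorithm knows neither. Stations outside $F$ are \emph{safe} and never crash. If $v\preceq w$ and $w$ crashes in some round, then $v$ must crash in that round or earlier.

The adversary is \emph{$k$-Thick-Ordered} if every anti-chain, that is, every set of pairwise incomparable elements of $F$, has at most $k$ elements. Special cases are the Linearly-Ordered adversary (one chain), the $k$-Chain-Ordered adversary ($k$ disjoint chains) and the Weakly-Adaptive adversary (one anti-chain).

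The \emph{$1$-RD} adversary is bound by no set or order, but must choose the crashes of each round before the coins of that round are tossed.

\subsection{Tasks, reliability and work}

Tasks take one round each and may be performed in any order, repeatedly and concurrently. An algorithm is \emph{reliable} if, in every execution in which some station does not crash, all tasks are performed and every station halts or crashes. This is required for all crash patterns, ordered or not. A station contributes one unit of \emph{work} for each round at whose beginning it has neither crashed nor halted.

\section{An algorithmic tool: working in groups}\label{sec:tools}

A \emph{probe} of a set $G$ of stations is a procedure that ends for all operational stations in the same round and with the same answer. The answer \yes\ is \emph{correct} if some member of $G$ was operational when the probe began. The answer \no\ is \emph{correct} if all members of $G$ have crashed by the time it ends.

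Algorithm~\ref{alg:groups}, a simplified form of \textsc{Groups-Together}~\cite{CKL}, reduces Do-All to probing. Each iteration of its main loop is an \emph{epoch}. Groups and blocks are formed in the order of identifiers, so all stations keep the same sets $L$ and $U$.

\begin{algorithm}[h]
$L:=$ all stations, \ $U:=$ all tasks\;
\While{$U\neq\emptyset$}{
 $n:=|L|$, \ $u:=|U|$, \ $m:=\min\{n,\lfloor\sqrt u\rfloor\}$\;
 split $L$ into groups $G_1,\dots,G_m$ whose sizes differ by at most one\;
 take disjoint blocks $B_1,\dots,B_m\subseteq U$ of $m$ tasks each\;
 in the next $m$ rounds, for all $i$ in parallel, every member of $G_i$ performs $B_i$\;
 \For{$i:=1$ \KwTo $m$}{
  probe $G_i$; on \yes\ remove $B_i$ from $U$, and on \no\ remove $G_i$ from $L$\;}
}
halt\;
\caption{\Groups, run subject to the deadline rule}
\label{alg:groups}
\end{algorithm}

\paragraph{The deadline rule.} A station that is still running after round $t$ abandons the loop, performs all $t$ tasks itself, and halts. If $L$ becomes empty, which can happen only after an incorrect answer, the stations wait for this deadline.

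\begin{lemma}\label{lem:reliable}
If every \yes\ is correct, then \Groups\ is reliable. Whatever the answers, its work is at most $2pt$, and at most twice the work of the first $t$ rounds.
\end{lemma}

\begin{proof}
A block leaves $U$ only if a member of its group has survived the rounds spent on it. So a station halts only when all tasks are done. A station that passes the deadline has run for $t$ rounds and runs for at most $t$ more.
\end{proof}

\begin{lemma}\label{lem:groups}
If all answers are correct, then $L$ always contains every operational station, and the sum of $nm$ over all epochs is at most $2t+21p\sqrt t$.
\end{lemma}

\begin{proof}
Only crashed stations leave $L$. The last epoch, which the deadline may interrupt, contributes at most $p\sqrt t$. Each other epoch is of at least one of three kinds.
\begin{enumerate}
\item \emph{At least half of the answers are \no.} Each group has at least $\lfloor n/m\rfloor\ge n/(2m)$ members, so $L$ loses at least a quarter of its elements. Over these epochs $\sum n\le4p$, and hence $\sum nm\le4p\sqrt t$.
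\item \emph{At least half are \yes, and $m=n$.} At least $m^2/2=nm/2$ tasks leave $U$. Over these epochs $\sum nm\le2t$.
\item \emph{At least half are \yes, and $m=\lfloor\sqrt u\rfloor$.} At least $m^2/2\ge u/8$ tasks leave $U$, so $\sqrt u$ is multiplied by at most $\sqrt{7/8}<15/16$. Over these epochs $\sum m\le16\sqrt t$, and hence $\sum nm\le16p\sqrt t$.\qedhere
\end{enumerate}
\end{proof}

\section{GAL --- Groups And Lotteries}\label{sec:gal}

\subsection{Description of GAL}

\GAL\ is \Groups\ with the probe given in Algorithm~\ref{alg:echo}. Station $1$ is the first \emph{leader}, and a leader keeps its role from probe to probe until it crashes.

\begin{algorithm}[h]
\textbf{Call:} the members of $G$ and the leader transmit\;
\textbf{Report:} the leader transmits \yes\ if it belongs to $G$ or its call did not succeed, and \no\ otherwise; if an answer is heard, return it\;
\textbf{Lottery:} each station tosses a coin with heads probability $1/p$ and transmits on heads; a station whose transmission succeeds becomes the leader; in any case go back to the call\;
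\caption{Probe \Echo$(G)$; each line takes one round}
\label{alg:echo}
\end{algorithm}

\subsection{Analysis of GAL}

Number the lotteries of the whole execution $1,2,\dots$. A station \emph{attends} a lottery if it is operational at the beginning of that round. Let $X_v$ be the number of lotteries that $v$ attends.

\begin{lemma}\label{lem:echo}
A lottery is held only when all previous leaders have crashed. \GAL\ is reliable, and its work is at most $6\bigl(2t+21p\sqrt t+\sum_vX_v\bigr)$.
\end{lemma}

\begin{proof}
A sole operational leader is always heard in the report round, and a lottery creates at most one leader. By induction there is at most one operational leader at any time, and the first claim follows.

A leader that reports has also taken part in the preceding call. If it belongs to $G$, its \yes\ is correct. If not, its call failed exactly when a member of $G$ transmitted, so its answer is again correct. Thus Lemmas~\ref{lem:reliable} and~\ref{lem:groups} apply.

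In an epoch, the $m$ task rounds together with the first call and first report of each probe cost at most $3nm$. Every other round before the deadline is a lottery or one of the two rounds after a lottery, and $v$ pays for at most $3X_v$ of these. The deadline rule at most doubles the total.
\end{proof}

Now fix the adversary's order. Let $S(v)$ consist of $v$, all $w$ with $v\preceq w$, and all safe stations. At the end of every round,
\begin{equation}\label{eq:S}
\text{if some member of $S(v)$ has crashed, then $v$ has crashed.}
\end{equation}

\begin{lemma}\label{lem:key}
If in some lottery a station $w\in S(v)$ gets heads and no other attending station does, then $v$ attends no later lottery. Consequently $\E X_v\le ep/|S(v)|$.
\end{lemma}

\begin{proof}
Toss the coins for all $p$ stations and all lottery numbers, whether or not they are used. Suppose that $w$ is as in the statement. By the end of that round $w$ has either crashed or become the leader. In both cases $w$ has crashed before any later lottery is held, and by~\eqref{eq:S} so has $v$.

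Hence $X_v$ is at most the first lottery number for which exactly one of the $p$ coins shows heads and that coin belongs to $S(v)$. The set $S(v)$ was fixed before the coins were tossed, so this number is geometric with success probability
\[
\frac{|S(v)|}{p}\Bigl(1-\frac1p\Bigr)^{p-1}\ge\frac{|S(v)|}{ep}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
\GAL\ is reliable. On the channel without collision detection, its expected work against every $k$-Thick-Ordered adversary with at most $f$ crash-prone stations is
\[
\cO\Bigl(t+p\sqrt t+p\min\Bigl\{\frac p{p-f},\ k\log p,\ t\Bigr\}\Bigr).
\]
In particular, it satisfies~\eqref{eq:kkm}.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:echo} and~\ref{lem:key}, \GAL\ is reliable and has expected work $\cO(t+p\sqrt t+p\sigma)$, where $\sigma=\sum_v1/|S(v)|$. Every $S(v)$ contains the safe stations, so $\sigma\le p/(p-f)$.

If $v\prec w$, then $S(w)\subsetneq S(v)$. Hence the crash-prone stations with any given value of $|S(v)|$ form an anti-chain, and there are at most $k$ of them. The safe stations together contribute exactly $1$ to $\sigma$. Therefore
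\[
\sigma\le1+k\Bigl(1+\frac12+\dots+\frac1p\Bigr)=\cO(k\log p).
\]
Finally, the work never exceeds $2pt$, by Lemma~\ref{lem:reliable}.
\end{proof}

\paragraph{Remark on the deadline.} Some rule of this kind is needed for the term $t$ in the minimum. As described in the arXiv version of~\cite{KKM}, \textsc{GrubTEch} opens with an election whose length does not depend on $t$. For $t=1$ and $k=f=p-1$, an adversary that crashes each lone crash-prone transmitter makes this election cost $\Omega(p^2)$ in expectation. We therefore read~\eqref{eq:kkm} as the statement that a reliable algorithm with this work exists.

\section{How to remove the last logarithm}\label{sec:tight}

\subsection{GAL with varying probabilities}

The probability $1/p$ is too small once most stations have crashed, so we occasionally try larger ones. Lottery $j$ has \emph{level} $i$ if $2^i$ is the largest power of two dividing $j$. Let \GAL$^*$ be \GAL\ with heads probability $\min\{1,4^i/p\}$ in the lotteries of level $i$. Lemma~\ref{lem:echo} and the first assertion of Lemma~\ref{lem:key} do not depend on the probabilities and remain valid.

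\begin{theorem}\label{thm:tight}
\GAL$^*$ is reliable, and in the setting of Theorem~\ref{thm:main} its expected work is $\cO(t+p\sqrt t+p\min\{p/(p-f),k,t\})$.
\end{theorem}

\begin{proof}
Put $K=\min\{p/(p-f),k\}$. By Lemmas~\ref{lem:reliable} and~\ref{lem:echo} it suffices to prove $\E\sum_vX_v=\cO(pK)$.

Among any $a$ stations, at least half satisfy $|S(v)|\ge a/(4K)$. For $K=p/(p-f)$ this follows from $|S(v)|\ge p-f$. For $K=k$, the inequality $|S(v)|\le x$ holds for at most $kx$ crash-prone stations and at most $x$ safe ones; take $x=a/(4k)$.

Fix $i\ge0$ and put $N=p/4^i$. \emph{Stage $i$} consists of the lotteries whose attendance lies in $(N/4,N]$. These lotteries are consecutive. Let $Y_i$ be the number of them that have level $i$.

Condition on the execution up to the beginning of a level-$i$ lottery in stage $i$, and let $a$ be its attendance. Since $1\le a\le N$, any given attending station is the only attending station to get heads with probability $\frac1N(1-\frac1N)^{a-1}\ge\frac1{eN}$. If $v$ attends, then by~\eqref{eq:S} all of $S(v)$ attends. By Lemma~\ref{lem:key}, this lottery is the last one that $v$ attends with probability at least $|S(v)|/(eN)$. The expected number of stations for which it is the last is thus at least
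\[
\frac a2\cdot\frac a{4K}\cdot\frac1{eN}\ge\frac N{128eK}.
\]
At most $N$ stations attend their last lottery in stage $i$. Summing over the lottery numbers gives $\E Y_i\le128eK$.

Any $2^{i+1}$ consecutive lotteries include one of level $i$, so stage $i$ has at most $2^{i+1}(Y_i+1)$ lotteries. Therefore
\[
\E\sum_vX_v\le\sum_{i\ge0}\frac p{4^i}\,2^{i+1}(128eK+1)=4p\,(128eK+1).\qedhere
\]
\end{proof}

\subsection{The lower bound}

Theorem~\ref{thm:tight} matches the lower bound of~\cite{KKM}, of which we include a direct proof. The strategy of crashing lone transmitters comes from~\cite{CKL}, and the use of random chains from~\cite{KKM}. We quote one result.

\begin{fact}[\cite{CKL}, Lemma 2]\label{fact:ckl}
Every reliable algorithm on the shared channel, deterministic or randomized, has work $\Omega(t+p\sqrt t)$ when no station crashes.
\end{fact}

\begin{theorem}\label{thm:lower}
Let $1\le k\le f<p$. For every reliable algorithm on the channel without collision detection, some adversary ordered by $k$ disjoint chains of total length $f$ forces expected work $\Omega(t+p\sqrt t+p\min\{p/(p-f),k,t\})$.
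\end{theorem}

\begin{proof}
Let $\tau=\lfloor\min\{p/(p-f),k,t\}/8\rfloor$. By Fact~\ref{fact:ckl} we may assume $\tau\ge1$, and it is enough to force work $\Omega(p\tau)$. Fix the coins of the algorithm. This determines what each station does as long as no transmission succeeds; call it the station's \emph{silent behavior}.

We claim that at most $p/4$ stations halt within $\tau$ rounds of silent behavior. Some task $\gamma$ is performed in these rounds by at most $p\tau/t\le p/8$ stations. Crash them at the start, and for $\tau\le p/8$ rounds crash every station that is about to transmit alone. The channel stays silent, and at most $p/4$ stations crash. If the claim were false, some station would halt without having crashed. Crashing all the others in the next round would leave $\gamma$ undone, contradicting reliability.

Now prepare $p-f$ safe positions and $k$ chains of $\lfloor f/k\rfloor$ or $\lceil f/k\rceil$ positions each, $f$ in total. Place the stations in these positions uniformly at random. During the first $\tau$ rounds, whenever a station is about to transmit alone, the adversary crashes its whole chain, or gives up if the station is safe. This crashes at most $\tau\cdot2f/k\le p/4$ stations.

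Until the adversary gives up, the history reveals only the contents of the crashed chains. Given that history, the other stations are uniformly placed in the remaining positions, of which there are at least $3p/4$. So the adversary gives up with probability at most $\tau(p-f)/(3p/4)\le1/6$. Otherwise the channel is silent for $\tau$ rounds, and at least $p/2$ stations run throughout them. The expected work is thus at least $5p\tau/12$. This holds for every choice of coins, so some fixed placement forces the same bound in expectation over the coins.
\end{proof}

\section{Transition to the delayed adversary}\label{sec:delay}

The bound of~\cite{KKM} for the $1$-RD adversary also follows from Section~\ref{sec:tools}. As in their algorithm GILET, a group is probed by trying several transmission probabilities.

\begin{theorem}\label{thm:delay}
On the channel without collision detection, some reliable algorithm has expected work $\cO(t+p\sqrt t\log^2p)$ against the $1$-RD adversary, for every $f<p$.
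\end{theorem}

\begin{proof}
If $t\ge p^2$, run \GAL. The choice $S(v)=\{v\}$ satisfies~\eqref{eq:S} for any adversary, so the proof of Lemma~\ref{lem:key} gives $\E\sum_vX_v\le ep^2\le et$. Now apply Lemma~\ref{lem:echo}.

If $t<p^2$, run \Groups\ with the following probe. A \emph{sweep} has one round for each of the probabilities $q=2^{-\lceil\log p\rceil},\dots,\frac14,\frac12,1$, in this order, and in that round every member of $G$ transmits with probability $q$. The probe makes $\lceil6e\ln p\rceil$ sweeps and answers \yes\ exactly when some transmission succeeds. Every \yes\ is correct, so the algorithm is reliable.

In a given round of a sweep, let $g$ be the number of members of $G$ that survive the crashes of that round. It is determined before the coins of the round are tossed. The product $gq$ starts at no more than $1$ and at most doubles from round to round. If a member of $G$ survives the sweep, it ends at no less than $1$, so there is a first round with $gq>1/2$. Whenever such a first round is reached, $gq\le1$, and a transmission succeeds in it with conditional probability $gq(1-q)^{g-1}\ge1/(2e)$.

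Thus, given the past, the probability that a sweep is silent and a member of $G$ survives it is at most $1-1/(2e)$. A probe therefore errs with probability at most $p^{-3}$. There are at most $t<p^2$ probes, so with probability at least $1-1/p$ none errs. In that case Lemmas~\ref{lem:reliable} and~\ref{lem:groups} bound the work by $\cO((t+p\sqrt t)\log^2p)$, which is $\cO(p\sqrt t\log^2p)$ because $t<p\sqrt t$. The remaining executions add at most $2pt/p=2t$ to the expectation.
\end{proof}

\section{Conclusions}\label{sec:concl}

The adversary's order enters the analysis of \GAL\ only through the sum $\sum_v1/|S(v)|$, and two elementary estimates of this sum give the main theorem of~\cite{KKM}. Theorems~\ref{thm:tight} and~\ref{thm:lower} show further that, for $1\le k\le f<p$, the optimal expected work against $k$-Thick-Ordered adversaries is $\Theta(t+p\sqrt t+p\min\{p/(p-f),k,t\})$.

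\paragraph{Open problems.} This bound is tight for the worst order of a given thickness. We have not determined the optimal work for each individual shape of order. We also leave open whether the factor $\log^2p$ is needed against the $1$-RD adversary.

\end{document}
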